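# Minimal Test Collections without a Model of Relevance

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The minimal test collection method computes its confidence from assumed probabilities of relevance. We ask how many judgments are needed when confidence must hold for *every* assignment of binary relevance, and only the choice of documents is random. For systems that rank all $n$ documents of a corpus, there are three different answers.

On one topic, $O((\varepsilon^{-2}+k\varepsilon^{-1}\log n)\log(k/\delta))$ judgments order $k$ systems by average precision, up to tolerance $\varepsilon$ and with error probability $\delta$. For small $\varepsilon$ and large $n$ this is worst-case optimal, apart from the $k$ in the last logarithm.

Naming the strictly better of two systems takes about $\sqrt{\Phi/(R\Delta)}$ judgments. Here $R$ is the number of relevant documents, $\Delta$ is the difference in average precision, and $\Phi$ is a footrule distance on logarithmic ranks. We prove this, up to logarithmic factors, for every pair of rankings and every assignment on which it dominates $\Delta^{-2}+\Delta^{-1}\log^2 n$. For fixed $R$, $\Delta$ and $\delta$, and $\Phi=\Omega(n)$, the cost is $\Theta(\sqrt n)$.

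Choosing between two systems by *mean* average precision takes $\Omega(n)$ judgments in the worst case, even with two topics and tolerance $0.1$.

**Categories and Subject Descriptors:** H.3.4 Systems and Software: Performance Evaluation

**General Terms:** Algorithms, Measurement, Theory

**Keywords:** average precision, test collections, sampling, lower bounds

## 1. INTRODUCTION

Relevance judgments are the expensive part of a test collection, and many are spent measuring systems that the experimenter only wants to compare. Carterette, Allan and Sitaraman [3] built a judging method on this observation. On one topic, the average precisions (APs) of two systems have the same denominator, so the comparison depends only on the sign of a quadratic form in the relevance labels. Their method judges the documents that most affect this form. It stops when the sign is 95% certain, supposing that each unjudged document is relevant with probability one half.

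How much of the saving comes from comparing instead of measuring, and how much from that supposition? The question matters most on a new corpus or task, which is where the method is meant to be used and where a model of relevance is hardest to check.

We remove the model and ask for the size of a minimal test collection. Table 1 gives the answer. Comparison can be exponentially cheaper than measurement, but the saving depends on exactly what is asked.

| Task | Judgments |
|---|---|
| Choose a system with nearly the best AP | $\Theta(\log n)$ |
| Name the system with strictly higher AP | $\Theta(\sqrt n)$ |
| Estimate AP, or the difference in AP | $\Theta(n)$ |
| Choose a system with nearly the best MAP over two topics | $\Theta(n)$ |

**Table 1: Worst-case cost for two systems, at 95% confidence and a small fixed tolerance. In the second row the procedure must be valid for all assignments, and its cost is measured on those with $R$ bounded and $\Delta$ bounded away from zero.**

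The bounds behind the table give two further findings. The $\varepsilon^{-2}$ part of the cost can be shared among all systems, even if they retrieve different documents. The bounds also identify the distance between rankings that governs the cost of an exact comparison.

## 2. PREVIOUS WORK

We take the quadratic form, and the cancellation of its denominator, from Carterette et al. [3]. Tan and Clarke [14] maximize the same kind of form over the unjudged documents to define a distance between rankings.

Aslam, Pavlu and Yilmaz [2] estimate the numerator and denominator of AP from a random sample, and Li and Kanoulas [9] make such sampling adaptive. Our basic estimator is of this kind and uses Horvitz–Thompson weights [5]. Schnabel et al. [13] design samples for comparing systems under measures that are linear in relevance.

Sabharwal and Sedghi [12] approximate a precision curve from annotations at logarithmically many ranks, assuming a form of monotonicity. Jiang [6] gives asymptotic confidence intervals and worst-case sample sizes for AP on i.i.d. test sets. Those sizes grow inversely with the prevalence of relevant items, as does our bound for measurement.

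We use multiplicative weights [4], which Aslam, Pavlu and Savell [1] applied to pooling. Our $\varepsilon^{-2}$ lower bound is the usual two-coin argument from the bandit literature [8, 10]. The distance $\Phi$ is a position-weighted footrule of the kind studied by Kumar and Vassilvitskii [7].

To our knowledge, no earlier work determines the number of judgments needed to compare APs under arbitrary relevance.

## 3. INTUITION AND THEORY

Each system ranks all $n\ge2$ documents, and $r_A(d)$ is the rank of document $d$ in system $A$. Judging $d$ reveals a fixed label $x_d\in\{0,1\}$. The number $R\ge1$ of relevant documents is unknown. Numbering the documents by their rank in $A$,

$$AP_A=\frac{S_A}{R},\qquad S_A=\sum_{i\le j}\frac{x_ix_j}{j}.\tag{1}$$

A procedure may be adaptive and randomized. Its guarantees refer only to its own random choices. We write $H_j=1+\frac12+\dots+\frac1j$ and $H=H_n$, and take $0<\varepsilon\le1$ and $0<\delta\le1/20$.

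Suppose that $M$ relevant documents are hidden at ranks of order $n$. Finding one takes about $n/M$ judgments. Together they add $M$ to the denominator, but only about $M^2/n$ to the numerator. There are therefore three thresholds:

- To change the value of AP substantially, $M\approx R$ is enough.
- To overturn a lead of $D$ in the numerator takes $M\approx\sqrt{nD}$.
- To give the other system a lead of $\varepsilon$ in AP takes $M\approx\varepsilon n$. About $1/\varepsilon$ judgments exclude this, and there are $\log n$ scales of rank to check.

Our upper bounds use the following estimator. Let $S^h$ be the sum in (1) restricted to $j\le h$. Judge document $i$ independently with probability $\min(1,\pi_i)$. Put $y_i=x_i/\min(1,\pi_i)$ if it is judged, and $y_i=0$ otherwise. Then

$$\hat S=\sum_{j\le h}\frac{y_j}{j}+\sum_{i<j\le h}\frac{y_iy_j}{j}$$

is unbiased for $S^h$. Set $\xi_i=y_i-x_i$ and $g_i=\sum_{j\le h}x_j/\max(i,j)$. Since $\xi_i=0$ for nonrelevant documents, the error is $\sum_i g_i\xi_i+\sum_{i<j}\xi_i\xi_j/j$. These terms are uncorrelated, so

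$$\operatorname{Var}\hat S\le\sum_{i\le h}\frac{x_ig_i^2}{\pi_i}+\sum_{i<j\le h}\frac{x_ix_j}{\pi_i\pi_j\,j^2}.\tag{2}$$

### 3.1 Ranking Systems up to a Tolerance

Take $h=n$ and $\pi_i=m/i$. We have $ig_i\le R$ and $\sum_i x_ig_i\le2S\le2R$, so the variance is at most $R^2(2/m+1/(2m^2))$. About $\varepsilon^{-2}\log n$ judgments therefore estimate $S$ to within $\varepsilon R$. We do not know how large that error is, because we do not know $R$. But $R$ is the same for every system, so the estimates can still be sorted.

Adaptive sampling does better.

**Theorem 1.** *Let $k\ge2$.*

*(a) For any $k$ rankings, there is a procedure that makes*

$$O\big((\varepsilon^{-2}+k\varepsilon^{-1}\log n)\log(k/\delta)\big)$$

*judgments and, for every $x$, returns with probability at least $1-\delta$ estimates with $|\hat S_A-S_A|\le\varepsilon R/2$ for all $A$. These order correctly every pair of systems whose APs differ by more than $\varepsilon$.*

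*(b) There is an absolute constant $C$ with the following property. If $\varepsilon\le1/100$ and $n\ge(k\varepsilon^{-1}\ln(1/\delta))^C$, there are $k$ rankings on which naming a system within $\varepsilon$ of the best AP, with probability at least $1-\delta$ for every $x$, requires a budget of*

$$\Omega\big((\varepsilon^{-2}+k\varepsilon^{-1}\log n)\log(1/\delta)\big).$$

The bounds agree when $k$ is bounded or $\delta\le1/k$.

Choosing among $k$ unrelated alternatives costs order $k\varepsilon^{-2}$ samples [10]. Retrieval systems are cheaper because they draw on the same $R$ relevant documents. The procedure learns one sampling distribution that serves them all.

### 3.2 A Square-Root Law for the Winner

Call a procedure *$\delta$-sound* for $A$ and $B$ if, for every $x$ with $AP_A\ne AP_B$, it names the better system with probability at least $1-\delta$. It decides for itself when to stop. Define

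$$\Phi=\sum_d\big|H_{r_A(d)}-H_{r_B(d)}\big|.$$

This is within a factor of two of $\sum_d|\ln(r_A(d)/r_B(d))|$. If $A_t$ and $B_t$ are the sets of the top $t$ documents, then

$$\Phi=\sum_{t<n}\frac{|A_t\triangle B_t|}{t+1}\le2n.\tag{3}$$

For independent uniformly random rankings, its expectation is asymptotic to $n$.

**Theorem 2.** *Fix any two rankings. For an assignment $x$ with $\Delta=|AP_A-AP_B|>0$, put*

$$Q=\sqrt{\frac{\Phi}{R\Delta}},\qquad \Lambda=\frac1{\Delta^2}+\frac{H^2}{\Delta}.$$

*(a) There is a $\delta$-sound procedure, given neither $R$ nor $\Delta$, whose number of judgments on every such $x$ is, with probability at least $1-\delta$,*

$$O\Big(\big(Q\sqrt{\log(4n/\Phi)}+\Lambda\big)\log\frac{\log(4/\Delta)}{\delta}\Big).$$

*(b) If $Q\ge500\Lambda\ln(1/\delta)$, then every $\delta$-sound procedure makes more than $Q\ln(1/\delta)/64$ judgments on $x$ with probability at least $1/2$.*

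Part (b) applies to each assignment that meets its condition, however easy that assignment looks. Under this condition, if $\Phi=\Omega(n)$ and $\Delta$ is bounded away from zero, the cost is

$$\Theta\big(\sqrt{n/R}\,\log(1/\delta)\big).$$

### 3.3 Application to MAP

In mean average precision (MAP), each topic has its own denominator. Hidden relevant documents can then reduce a topic's influence without favoring either system.

**Theorem 3.** *Fix any rankings by $A$ and $B$ for $T$ topics. Fix an assignment $x$ in which each topic has between $1$ and $R$ relevant documents, where $R\le\varepsilon^2n/100$. Consider either of these tasks.*

*(a) With $T=1$, estimate $AP_A$, or $AP_A-AP_B$, to within $\varepsilon$. Suppose that on $x$ this quantity exceeds $3\varepsilon$ in absolute value.*

*(b) Name a system whose MAP is within $\varepsilon$ of the better one. Suppose that on $x$,*

$$MAP_A-MAP_B>\varepsilon\quad\text{and}\quad\frac1T\sum_t\max(0,AP_B^t-AP_A^t)>2\varepsilon.$$

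*Any procedure that performs the task with probability at least $0.95$ on every assignment makes more than $\varepsilon n/(36R)$ judgments on $x$ with probability at least $1/2$.*

Part (a) is the familiar difficulty of estimating recall. Part (b) shows that the difficulty returns in a comparison whenever the better system loses appreciably on some topics.

For example, take two topics with one relevant document each. Let $A$ rank these documents first and second, and let $B$ rank them fourth and first. With $\varepsilon=0.1$ and $n\ge10^4$, more than $n/360$ judgments are needed.

The geometric mean, GMAP [11], avoids this, because

$$GMAP_A/GMAP_B=\prod_t(S_A^t/S_B^t)^{1/T}$$

contains no count of relevant documents.

**Proposition 4.** *Let $0<\eta<1$, and suppose it is known that $S_A^t,S_B^t\ge\sigma>0$ on every topic. Then $O(T\eta^{-2}\sqrt{n/\sigma}\,\log(T/\delta))$ nonadaptive judgments estimate $GMAP_A/GMAP_B$ to within a factor $(1+\eta)/(1-\eta)$, with probability at least $1-\delta$.*

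*Proof.* Use (2) with $h=n$ and $\pi_i=m/\sqrt i$. The expected sample size is at most $2m\sqrt n$. The matrix

$$\frac1{\max(i,j)}=\sum_{t\ge1}\frac{\mathbf 1[i\le t]\,\mathbf 1[j\le t]}{t(t+1)}\tag{4}$$

is positive semidefinite, so Cauchy–Schwarz gives $g_i^2\le2S/i$. Hence $\operatorname{Var}\hat S\le(2S)^{3/2}/m+S/m^2$. For $m=40/(\eta^2\sqrt\sigma)$, this is at most $\eta^2S^2/10$. Apply Chebyshev's inequality to each of the $2T$ numerators, and take medians as described at the start of the appendix. ∎

If every run has a relevant document in its top ten, we may take $\sigma=1/10$. Such knowledge does not help with MAP, because the proof of Theorem 3 only increases numerators.

## 4. DISCUSSION

### 4.1 Which Distance Predicts the Effort?

Carterette et al. compared judging effort with the distance $\sum_d|1/r_A(d)-1/r_B(d)|$ and found a correlation of 0.218. In our model, this distance can miss nearly all of the cost.

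Suppose that only the first document of $A$ is relevant, and that $B$ swaps the first two documents. Their distance is 1, and two judgments settle the comparison. Now also reverse the bottom half of $B$. Neither AP changes, and their distance is at most $3/2$. But $\Phi$ rises from 1 to $\Theta(n)$, and by Theorem 2 the comparison costs $\Theta(\sqrt n)$ judgments.

### 4.2 Is Randomization Necessary?

It is, even for the task of Theorem 1. Let $B$ be the reverse of $A$, with $n$ divisible by 8. Suppose a deterministic rule makes at most $n/8$ judgments, finds nothing relevant, and names $A$ (the other case is symmetric).

Make all $M\ge n/8$ unjudged documents in the top quarter of $B$ relevant. Then $AP_B\ge2M/n$ and $AP_A\le4M/(3n)$, so the rule loses at least $1/12$. Neither pooling nor deterministic greedy selection can therefore have the guarantee of Theorem 1.

## 5. CONCLUSION

On one topic, comparing systems is provably cheaper than measuring them, with no model of relevance. The worst-case cost is logarithmic in the corpus size if near-ties may be ignored. If they may not, the cost follows a square-root law under the condition of Theorem 2. Averaging over topics arithmetically can make the cost linear. Averaging geometrically keeps it of order $\sqrt n$ per topic when the numerators are bounded below.

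These results are theoretical. We ran no experiments, and the constants in the adaptive procedures are too large for the bounds to promise savings on runs of depth 100. Two gaps remain: a factor of at most $\log k$ in Theorem 1, and a factor $\sqrt{\log(4n/\Phi)}$, times a doubly logarithmic one in $1/\Delta$, in Theorem 2.

## APPENDIX

We use two standard devices. If a trial returns a number in a given interval with probability at least $2/3$, then the median of an odd number $O(\log(1/\delta))$ of independent trials lies there with probability at least $1-\delta$. If a trial's sample exceeds ten times the stated bound on its expected size, we judge none of it and return 1. This fixes the budget and adds at most $1/10$ to the trial's failure probability.

A *dyadic* number is one of $1,2,4,\dots$. We write $x(U)$ for the number of relevant documents in $U$, and $N_A(t)=x(A_t)$. For $t\ge n$, the set $A_t$ is the whole corpus.

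### A.1 Proof of Theorem 1(a)

Call a dyadic depth $h$ *safe* if $N_A(r)<\varepsilon r$ for every system $A$ and every dyadic $r>h$. For safe $h$, put $\rho=2\varepsilon h$. Then

$$N_A(h)\le\rho,\qquad 0\le S_A-S_A^h\le2\varepsilon R.\tag{5}$$

The first bound follows from $N_A(h)\le N_A(2h)$. The second holds because precision is less than $2\varepsilon$ at every rank in $(r/2,r]$, for dyadic $r>h$.

**Lemma 1.** *With $O(k\varepsilon^{-1}H\log(k/\delta))$ judgments we can find, with probability at least $1-\delta$, a safe depth $h\le20R/\varepsilon$.*

*Proof.* Fix a system and sample with $\pi_i=40/(\varepsilon i)$. The expected sample size is at most $40H/\varepsilon$. The count $\hat N(r)=\sum_{i\le r}y_i$ has mean $N(r)$ and variance at most $N(r)\varepsilon r/40$.

Let $r^*$ be the largest dyadic $r$ with $N(r)\ge\varepsilon r$. Return the largest dyadic $r$ with $\hat N(r)\ge\varepsilon r/2$. In either definition, use 1 if there is no such $r$.

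By Chebyshev's inequality, the output is below $r^*$ with probability at most $1/10$. By Markov's inequality, $\hat N(n)\le10R$ with probability at least $9/10$, and the output is then at most $20R/\varepsilon$. Take a median for each system, and then the maximum over systems. ∎

**Lemma 2.** *Suppose $h$ and $\rho>0$ are given, with $N_A(h)\le\rho$ for all $A$. Let $P=x(\bigcup_A A_h)$. With $O((\varepsilon^{-2}+k\varepsilon^{-1}H)\log(k/\delta))$ judgments we can, with probability at least $1-\delta$, estimate every $S_A^h$ to within $8\varepsilon\sqrt{\rho(\rho+P)}$.*

*Proof.* Put $G(i)=\int_0^\rho du/\max(i,u)$. This is $1+\ln(\rho/i)$ for $i\le\rho$, and $\rho/i$ otherwise. The $u$-th relevant document has rank at least $u$, so

$$g_i\le G(i)\le\rho/i,\qquad \sum_iG(i)^2\le\int_0^\infty G^2=6\rho.$$

Let $G_A(d)=G(r_A(d))$ for $d\in A_h$, and $G_A(d)=0$ otherwise. For a probability vector $\alpha$ on the systems, define

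$$\pi^\alpha_d=\max_A\frac1{\varepsilon r_A(d)}+\frac1{\varepsilon^2\rho}\sum_A\alpha_AG_A(d)^2,\qquad V_A(\pi)=\sum_d\frac{x_dG_A(d)^2}{\pi_d}.$$

Then

$$\sum_d\pi^\alpha_d\le\frac{kH}\varepsilon+\frac6{\varepsilon^2},\qquad \sum_A\alpha_AV_A(\pi^\alpha)\le\varepsilon^2\rho P.\tag{6}$$

Thus any weighted average of the $V_A$ can be made small. Multiplicative weights will make them all small at once.

Put $\lambda=\ln(3k/\delta)$ and run $m=\lceil H\lambda/\varepsilon\rceil$ rounds. In round $t$, set $\alpha_A^t\propto\exp(\sum_{s<t}X_A^s)$ and $\pi^t=\pi^{\alpha^t}$. For each $A$, draw a rank $i$ with probability $1/(iH)$, judge the document $d$ at that rank, and set

$$X_A^t=\frac{x_d\,i\,G_A(d)^2}{\varepsilon\rho^2\pi_d^t}.$$

This lies in $[0,1]$, since $G_A(d)\le\rho/i$ and $\pi^t_d\ge1/(\varepsilon i)$. Its mean given the earlier rounds is $\mu_A^t=V_A(\pi^t)/(\varepsilon\rho^2H)$. By (6), $\sum_A\alpha_A^t\mu_A^t\le\kappa$, where $\kappa=\varepsilon P/(\rho H)$.

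Since $e^z\le1+2z$ on $[0,1]$, the potential $\sum_A\exp(\sum_{s\le t}X_A^s)$ grows in conditional expectation by a factor of at most $e^{2\kappa}$ per round. By Markov's inequality, except with probability $\delta/3$,

$$\sum_tX_A^t\le2\kappa m+\lambda\quad\text{for all }A.$$

Since $e^{-z}\le1-z/2$ on $[0,1]$, each process $\exp\sum_{s\le t}(\mu_A^s/2-X_A^s)$ is a supermartingale. So, except with probability $\delta/3$,

$$\sum_t\mu_A^t\le2\sum_tX_A^t+2\lambda\quad\text{for all }A.$$

Let $\bar\pi$ be the average of the $\pi^t$. Convexity of $V_A$ gives

$$V_A(\bar\pi)\le\varepsilon\rho^2H(4\kappa+4\lambda/m)\le4\varepsilon^2\rho(\rho+P).$$

Draw a fresh sample using $\bar\pi$; its expected size is bounded by (6). The first sum in (2) is at most $V_A(\bar\pi)$. The second is at most $\varepsilon^2\rho^2/2$, because $\bar\pi_d\ge1/(\varepsilon r_A(d))$. Each estimate therefore has the stated accuracy with probability at least $1-5/64$. Take medians over $O(\log(k/\delta))$ samples, using the same samples for all systems. ∎

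Now apply the two lemmas in turn. Since $\rho\le40R$ and $P\le R$, the total error, including (5), is $O(\varepsilon R)$. Rescaling $\varepsilon$ and $\delta$ proves Theorem 1(a). ∎

### A.2 Proofs of Theorems 1(b) and 3

With several topics, a document in the next lemma means a topic–document pair.

**Lemma 3.** *Take disjoint sets of $f$ documents each, all nonrelevant under $x$. Form $x'$ by making an independent, uniformly random $M$-subset of each set relevant, where $M\le f/4$. Let $s\le f/2$. Suppose that on $x$, with probability at least $1/4$, a procedure judges at most $s$ documents from these sets and gives an answer that is wrong for every possible $x'$. Then on some $x'$ it errs with probability at least $e^{-4Ms/f}/4$.*

*Proof.* Fix random choices that produce such a run. The run is unchanged if it meets no planted document. This has probability at least $(1-2M/f)^s\ge e^{-4Ms/f}$. Average over the random choices. ∎

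*Proof of Theorem 1(b).* Let $m$ be the largest dyadic number not exceeding $\sqrt n$. Give each system $m$ private documents, which it ranks first. It puts the other systems' private documents last. All remaining documents are nonrelevant.

Put $u=\sqrt{m\ln(4m/\delta)}$. For large enough $C$,

$$\frac{km}{n-km}\le\varepsilon,\qquad \frac{uH}m\le\frac\varepsilon{10},\qquad \sqrt m\ge\frac{\ln(1/\delta)}\varepsilon.$$

By the first inequality, other systems' private documents contribute at most $\varepsilon$ to a system's AP. Let $b$ be the procedure's budget.

*The first term.* Make the private documents of two systems independently relevant with probabilities $\frac12+4\varepsilon$ and $\frac12-4\varepsilon$, in one order or the other. Nothing else is relevant. By Hoeffding's inequality, with probability at least $1-\delta$, all $2m$ prefix counts are within $u$ of their means.

On that event, $|R-m|\le2u$. A system with rate $\theta$ has $|S^m-\theta^2m|\le u(1+H)$, so its AP lies in $[\theta^2-\varepsilon,\theta^2+2\varepsilon]$. The two values of $\theta^2$ differ by $8\varepsilon$, so only the system with the higher rate is acceptable.

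The procedure thus distinguishes the two orders with error at most $2\delta$ under each. Each judgment contributes at most $144\varepsilon^2$ to the Kullback–Leibler divergence $KL$ between the two transcripts. The Bretagnolle–Huber inequality [8, Theorem 14.2] says that the two errors of any test sum to at least $e^{-KL}/2$. Hence

$$b\ge\frac{\ln(1/(8\delta))}{144\varepsilon^2}=\Omega(\varepsilon^{-2}\log(1/\delta)).$$

*The second term.* For each dyadic $r$ in $[\sqrt m,m]$, call ranks $(r/2,r]$ of a system a *block*. Each system has $L=\Omega(\log n)$ blocks, and all blocks are disjoint. Put $s=\ln(1/\delta)/(200\varepsilon)$, and suppose that $b\le kLs/8$.

Run the procedure with every judgment coming back nonrelevant. At least $k/2$ systems are named with probability at most $1/2$. One of their blocks receives at most $2b/(kL)\le s/4$ judgments in expectation. So with probability at least $1/4$, that block receives at most $s$ judgments and its owner is not named.

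Plant $M=\lceil6\varepsilon r\rceil\le7\varepsilon r$ documents in this block. The owner then has AP at least $M/(2r)\ge3\varepsilon$, while every other system has AP at most $\varepsilon$. Lemma 3, with $f=r/2$, gives an error probability of at least $\delta^{0.28}/4>\delta$. This contradiction shows that $b>kLs/8$. ∎

*Proof of Theorem 3.* On any topic, there are at least $f=\lceil n/3\rceil$ nonrelevant documents whose ranks exceed $n/4$ in both lists. Plant $M=\lceil2R/\varepsilon\rceil$ documents among $f$ of these. Note that $M\le3R/\varepsilon\le f/4$.

If the topic had $R_t$ relevant documents, each numerator gains at most $M(R_t+M)$ terms, each at most $4/n$. Both APs become at most

$$\frac{R_t}{R_t+M}+\frac{4M}n\le\frac\varepsilon2+\frac{12R}{\varepsilon n}<\varepsilon.$$

In (a), every answer that was correct on $x$ is now wrong. In (b), plant on every topic that $A$ wins. Then $MAP_A-MAP_B<-\varepsilon$, so again the answer that was correct is now wrong.

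Put $s=f/(4M)\ge\varepsilon n/(36R)$. Suppose the procedure made at most $s$ judgments on $x$ with probability above $1/2$. Then Lemma 3 would give an error probability of at least $1/(4e)>0.05$. ∎

### A.3 Proof of Theorem 2(a)

Write $D=S_A-S_B$, so that $|D|=R\Delta$, and $D^h=S_A^h-S_B^h$. Lemma 2 estimates $D^h$ with an error bound we can compute. To stop, we also need a computable bound on $D-D^h$.

For dyadic $r<n$, define

$$\phi_r=\frac1r\sum_{r\le t<2r}|A_t\triangle B_t|,\qquad U_r=A_{2r}\cup B_{2r},\qquad\Gamma=\sum_r\sqrt{\phi_r}.$$

We have $r\le|U_r|\le4r$ and $\phi_r\le|U_r|$. By (3), $\sum_r\phi_r\le2\Phi$. Sum the terms of $\Gamma$ with $r\le\Phi$ geometrically, and apply Cauchy–Schwarz to the rest. This gives

$$\Gamma\le9\sqrt{\Phi\log_2(4n/\Phi)}.\tag{7}$$

From now on, $r$ ranges over the dyadic numbers with $h\le r<n$ and $\phi_r>0$. Among the pairs $(t,d)$ with $r\le t<2r$ and $d\in A_t\triangle B_t$, let $p_r$ be the fraction in which $d$ is relevant. Put

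$$q_r=x(U_r)/|U_r|,\qquad Y=\sum_r\phi_rp_rq_r.$$

Both $\phi_rp_r$ and $\phi_rq_r$ are at most $x(U_r)$.

**Lemma 4.** *If $h$ is safe, then $|D-D^h|\le2\varepsilon\rho+4Y$ and $Y\le16\varepsilon R$.*

*Proof.* Put $\tau_A(t)=N_A(t)(N_A(t)+1)/2$. By (4),

$$S_A-S_A^h=\sum_{t\ge h}\frac{\tau_A(t)}{t(t+1)}-\frac{\tau_A(h)}h,$$

and $0\le\tau_A(h)/h\le\rho^2/h=2\varepsilon\rho$. For $r\le t<2r$,

$$|\tau_A(t)-\tau_B(t)|\le|N_A(t)-N_B(t)|\max(N_A(t),N_B(t))\le x(A_t\triangle B_t)\,x(U_r).$$

These values of $t$ contribute at most $r^{-2}\cdot r\phi_rp_r\cdot4rq_r$ in total. This proves the first claim.

Safety gives $x(U_r)\le\min(R,4\varepsilon r)$, so $Y\le\sum_r\min(R,4\varepsilon r)^2/r$. The terms on each side of $r=R/(4\varepsilon)$ form a geometric series with sum at most $8\varepsilon R$. ∎

**Lemma 5.** *Given a safe $h$ and $w>0$, we can use $O((\Gamma/\sqrt w+H^2/\varepsilon)\log(1/\delta))$ judgments to compute a number $Z$ such that, with probability at least $1-\delta$,*

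$$Y\le120Z+3600w\quad\text{and}\quad Z\le180\varepsilon R.$$

*Proof.* Let $L=O(H)$ be the number of values of $r$. Put $m_r=\lceil\sqrt{\phi_r/w}+L/\varepsilon\rceil$ and $w_r=\phi_r/m_r^2\le w$. By sampling with replacement, obtain independent counts $K_r\sim\mathrm{Bin}(m_r,p_r)$ and $K'_r\sim\mathrm{Bin}(m_r,q_r)$. One trial returns

$$Z=\sum_rw_r(K_rK'_r+K_r+K'_r).$$

Its mean is $Y+\sum_r\phi_r(p_r+q_r)/m_r\le18\varepsilon R$. The second claim therefore holds with probability at least $9/10$.

For the first claim we use the following fact. If $W$ is a sum of independent variables with values in $[0,v]$, then $\mathbb EW\le2W+60v$ with probability at least $14/15$. This is trivial when $\mathbb EW\le60v$. Otherwise it follows from Chebyshev's inequality and $\operatorname{Var}W\le v\,\mathbb EW$.

Put $z_r=m_rq_r$ and apply the fact three times. The second application is conditional on the $K_r$. The third uses only an index that maximizes $w_rz_r$. We obtain

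$$\begin{aligned}
Y&\le2\sum_rw_rz_rK_r+60\max_rw_rz_r,\\
\sum_rw_rz_rK_r&\le2\sum_rw_rK_rK'_r+60\sum_rw_rK_r,\\
\max_rw_rz_r&\le2\sum_rw_rK'_r+60w.
\end{aligned}$$

Together these give $Y\le120Z+3600w$ with probability at least $4/5$. Both claims thus hold with probability at least $7/10$. They confine $Z$ to an interval, so we can take a median. ∎

**Algorithm 1** Name the better system.

1. Set $j\leftarrow1$. Perform steps 2–5 for $l=1,2,\dots$.
2. Set $\varepsilon\leftarrow2^{-l}$ and $E_l\leftarrow(4^l+2^lH^2)\ln(l/\delta)$.
3. Find $h$ by Lemma 1, set $\rho\leftarrow2\varepsilon h$, and find an estimate $\hat D$ of $D^h$ by Lemma 2. Allow each lemma failure probability $\delta/(8l^2)$.
4. Set $w\leftarrow|\hat D|/28800$. If $w=0$ or $(\Gamma/\sqrt w)\ln(j/\delta)>E_l$, go to the next $l$.
5. Compute $Z$ by Lemma 5 with failure probability $\delta/(4j^2)$, and increase $j$ by one. If $|\hat D|/2>30\varepsilon\rho+480Z$, return the sign of $\hat D$.

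*Proof of Theorem 2(a).* The failure probabilities sum to less than $\delta$. Assume that no call fails.

Here $P\le2\rho$, so Lemma 2 gives $|\hat D-D^h|\le28\varepsilon\rho$. By Lemma 4 and $\rho\le40R$,

$$|D-\hat D|\le30\varepsilon\rho+4Y\le1264\,\varepsilon R.\tag{8}$$

If step 5 returns, then $|D-\hat D|\le30\varepsilon\rho+480Z+|\hat D|/2<|\hat D|$. The sign is therefore correct.

Let $l_0$ be the first $l$ with $2^{-l}\le\Delta/10^6$. For $l\ge l_0$, (8) gives $|\hat D|\ge|D|/2$. Also $30\varepsilon\rho+480Z\le87600\,\varepsilon R<|D|/4$. So from stage $l_0$ on, step 5 returns as soon as it is reached, and until then $j\le l_0$. It is reached no later than the first $l\ge l_0$ with

$$E_l\ge240\,\Gamma|D|^{-1/2}\ln(l_0/\delta).$$

Stage $l$ costs $O(E_l)$ judgments, by step 4 and $j\le l$. Moreover $2\le E_{l+1}/E_l\le8$. The total is therefore

$$O\big((\Lambda+\Gamma|D|^{-1/2})\ln(l_0/\delta)\big).$$

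Now use (7) and $l_0=O(\log(4/\Delta))$. ∎

### A.4 Proof of Theorem 2(b)

Assume $D>0$. We plant relevant documents thinly throughout the corpus, at twice the rate among the documents that $B$ ranks higher than $A$ does.

Following [3], put $a_{de}=1/\max(r_A(d),r_A(e))$, define $b_{de}$ likewise, and put $c=a-b$. The difference of numerators under an assignment $z$ is

$$D(z)=\sum_dc_{dd}z_d+\sum_{d<e}c_{de}z_dz_e.$$

Let $f$ be the indicator vector of $\{d:r_B(d)<r_A(d)\}$. Put $\lambda=\ln(1/\delta)$, $\theta=4/Q$ and $\kappa=1/125$. The definitions and the hypothesis give

$$\theta^2\Phi=16D,\qquad\theta\le\kappa\Delta^2,\qquad\theta H\lambda\le\kappa\Delta,\qquad\Delta\le\min(1,D).\tag{9}$$

Let the $z_d$ be independent Bernoulli variables with means $\theta_d=\theta(1+f_d)$.

*The mean.* Row $d$ of $a$ sums to $1+H-H_{r_A(d)}\le H$, and likewise for $b$. Hence $\mathbf 1^{\top}c\mathbf 1=0$ and $f^{\top}c\mathbf 1=-\Phi/2$. Also $f^{\top}cf\le0$, since all its terms are nonpositive. Now

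$$\mathbb ED(z)=\frac{\theta^2}2(\mathbf 1+f)^{\top}c(\mathbf 1+f)+\sum_dc_{dd}\big(\theta_d-\theta_d^2/2\big).$$

The last sum is nonpositive. Indeed $\sum_dc_{dd}=0$, and the multiplier takes its larger value exactly where $c_{dd}<0$. Therefore $\mathbb ED(z)\le-\theta^2\Phi/2=-8D$.

*The variance.* Put $\sigma_d=\sum_e|c_{de}|\le2H$. The sets $A_t\times A_t$ and $B_t\times B_t$ differ in at most $2t|A_t\triangle B_t|$ pairs. So (3) and (4) give $\sum_d\sigma_d\le2\Phi$. Also $\sum_dc_{dd}^2\le4$ and $\sum_{d<e}c_{de}^2\le2H$. Expanding in centered variables, as for (2), and using (9),

$$\begin{aligned}
\operatorname{Var}D(z)&\le2\theta\sum_d(|c_{dd}|+2\theta\sigma_d)^2+4\theta^2\sum_{d<e}c_{de}^2\\
&\le16\theta+1024\,\theta HD+8\theta^2H\le1048\,\kappa D^2.
\end{aligned}$$

By Chebyshev's inequality, $D(z)\le-2D$ with probability at least $3/4$.

*Avoiding the judged documents.* Put $s=\lambda/(16\theta)=Q\lambda/64$, and fix a set $J$ of at most $s$ documents. Let $z^0$ be $z$ with its entries set to zero on $J$ and on the documents relevant under $x$. Writing $S(\cdot)$ for either system's numerator, the row sums give

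$$\begin{aligned}
\mathbb E|S(x+z^0)-S(x)-S(z^0)|&\le2\theta RH,\\
\mathbb E|S(z)-S(z^0)|&\le2\theta H+4\theta^2(s+R)H.
\end{aligned}$$

Consequently,

$$\mathbb E|D(x+z^0)-D-D(z)|\le12\,\theta HR\lambda\le12\kappa D.$$

By Markov's inequality, this discrepancy is less than $D$ with probability at least $3/4$. Thus $D(x+z^0)<0$ with probability at least $1/2$.

*The contradiction.* Suppose that a $\delta$-sound procedure makes at most $s$ judgments on $x$ with probability above $1/2$. With probability at least $0.45$, it does so and names $A$. Fix random choices that produce such a run, and let $J$ be the set it judges.

Run it on $x'=\max(x,z)$, taken coordinatewise. With probability at least $(1-2\theta)^s\ge\delta^{1/4}$, the vector $z$ vanishes on $J$ and the run is unchanged. Conditional on this event, $x'$ is distributed as $x+z^0$, so $B$ is strictly better with probability at least $1/2$.

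Averaged over $z$, the probability of naming the strictly worse system is at least $0.225\,\delta^{1/4}>\delta$. Some fixed $x'$ therefore violates soundness. ∎
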